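# Dimension Dependence of the Inertial Threshold in Proximal Point Algorithms for Strongly Quasi-convex Pseudo-monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, how far the inertial parameter of the proximal point algorithm can exceed $1/3$ for a class of equilibrium problems in $\mathbb R^n$. The bifunction is pseudo-monotone and strongly quasi-convex with modulus $\gamma$ in its second argument. It satisfies the usual semicontinuity conditions and a Lipschitz-type condition with constant $\eta<\gamma/12$. The step size is $a/\gamma$, where $0<a\le1$. Let $\Theta_n(a)$ be the infimum of the inertial parameters $\theta\ge1/3$ for which the algorithm can fail, and let $L=\log(e/a)$. We prove that, with absolute constants,
$$c\big(\sqrt a+(nL)^{-2/3}\big)\le\Theta_n(a)-\tfrac13\le C\big(L\sqrt a+n^{-2/3}\big).$$
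Convergence is linear when $\theta-1/3$ lies between zero and the lower bound. For fixed $n$, the threshold stays bounded away from $1/3$ as $a\to0$.

**Keywords** Equilibrium problems · Proximal point algorithms · Inertial technique · Strong quasi-convexity · Dimension dependence

**Mathematics Subject Classification** 90C26 · 90C33 · 65K10

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. We seek $\bar x\in K$ with
$$f(\bar x,y)\ge0\quad\forall y\in K.\tag{1}$$
This equilibrium problem covers minimization, variational inequalities and Nash games (Blum and Oettli 1994).

Alvarez and Attouch (2001) proved that the inertial proximal point algorithm converges for maximal monotone operators when the inertial parameter $\theta$ lies in $[0,1/3)$. The same bound has since appeared beyond convexity. Iusem and Lara (2022) introduced a proximal point algorithm for (1) with $f$ pseudo-monotone and $f(x,\cdot)$ strongly quasi-convex. Their step size $\beta$ lies between $1/(\gamma-8\eta)$ and $1/(4\eta)$, in the notation of Assumption 4.1 below. Izuchukwu et al. (2024) added inertia and proved convergence for $-1<\theta<1/3$, under the further condition $\beta<(1-3\theta)/(4\eta(1-\theta))$ when $\theta\ge0$.

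Grad et al. (2024) studied a relaxed-inertial variant. Their Theorem 11 allows any inertia below $1$, but assumes that a weighted sum of the squared displacements is finite. Després and Pischke (2026a, b) extended the methods of Iusem–Lara and Grad et al. to nonlinear spaces, with rates. These results for strongly quasi-convex bifunctions require $\beta\ge1/(\gamma-8\eta)$, and their parameter conditions do not involve $n$.

Dimension does matter in two neighbouring subjects. Steepest descent curves of quasi-convex functions have length at most $C(n)$ times their diameter (Manselli and Pucci 1991; Daniilidis et al. 2015; Gupta et al. 2021). Also, the heavy-ball method can cycle (Lessard et al. 2016; Goujaud et al. 2023), and Fotopoulos et al. (2026) studied the dimension of its cycles. To our knowledge, the admissible inertia for (1) has not been quantified in terms of $n$.

## 2 Motivation

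Izuchukwu et al. (2024, Remark 3.17) mention two separate limitations of their analysis: it is finite-dimensional, and it stops at $\theta=1/3$. We ask how these two features interact.

*How much inertia beyond $1/3$ does dimension $n$ allow?*

We consider steps $\beta=a/\gamma$ with $0<a\le1$. These lie below the step-size interval of the papers just cited. As $a\to0$, strong quasi-convexity gives less and less contraction per step, which exposes the effect of the dimension.

The following heuristic, which is not used as a proof, suggests the answer. Put $\delta=\theta-1/3$. A quarter turn around the solution, made in about $\delta^{-1/2}$ steps, can increase the distance to it by a fraction of order $\delta^{3/2}$. Thus about $\delta^{-3/2}$ turns are needed to double the distance. The assumptions on $f$ obstruct the reuse of directions, so one expects room for only about $n$ turns. The critical value should therefore be $\delta\approx n^{-2/3}$.

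**Our Contribution** Let $\Theta_n(a)$ be the infimum of those $\theta\in[1/3,1)$ for which some run of Algorithm 1, with $\beta=a/\gamma$, fails to converge to the solution of some problem in $\mathbb R^n$ satisfying Assumption 4.1. Set $\Theta_n(a)=1$ if there is no such $\theta$. For all $n\ge1$ and $0<a\le1$, we show that $\Theta_n(a)-1/3$ equals $\sqrt a+n^{-2/3}$ up to a factor $O(\log(e/a))$. We also prove a positive lower bound independent of $a$. The main tool is a bound on the sum of squared displacements which does not require the iterates to descend any objective function.

**Outline** Section 3 fixes notation. Section 4 proves convergence. Section 5 constructs periodic orbits and deduces the two-sided estimate. Section 6 concludes.

## 3 Preliminaries

We write $A\lesssim B$ or $A=O(B)$ for bounds with an absolute constant, and $A\asymp B$ if $A\lesssim B\lesssim A$. Index intervals consist of integers, and $t_+=\max\{t,0\}$.

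**Definition 3.1** A bifunction $f$ is *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. A function $h$ is *strongly quasi-convex with modulus* $\gamma>0$ if, for all $x,y$ and $\lambda\in[0,1]$,
$$h(\lambda x+(1-\lambda)y)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\tfrac\gamma2\|x-y\|^2.$$

In the lemmas below, $\theta=1/3+\delta\in[1/3,2/5]$. For a sequence $\{x_k\}$ put
$$d_k=x_k-x_{k-1},\qquad w_k=d_k-d_{k-1},\qquad u_k=\theta d_{k-1}-d_k=-(1-\theta)d_k-\theta w_k .$$
We use the following form of the Alvarez–Attouch energy:
$$V_k(z)=(1-2\theta)\|x_k-z\|^2+\theta\|x_k+d_k-z\|^2,\qquad V_k=V_k(0).$$
Then $V_k(z)\asymp\|x_k-z\|^2+\|d_k\|^2\asymp\|x_k-z\|^2+\|x_{k-1}-z\|^2$. Expanding the squares gives
$$V_k(z)-V_{k-1}(z)=-2\langle u_k,x_k-z\rangle+3\delta\|d_k\|^2-\theta\|w_k\|^2.\tag{2}$$

**Definition 3.2** Points $x_{-1},\dots,x_T$ form a *ranked sequence* with weights $\mu_1,\dots,\mu_T$ if there is a linear order $\preceq$ on $\{1,\dots,T\}$ such that

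- (R1) $\langle u_k,x_j\rangle\le\mu_k$ whenever $j\preceq k$;
- (R2) $|\langle u_k,x_k\rangle|+\|w_k\|^2+3\delta\|d_k\|^2\le\mu_k$ for all $k$.

We write $\mu(I)=\sum_{k\in I}\mu_k$ and $E=V_0+\sum_k\mu_k$. The order need not be related to time.

**Lemma 3.3** *A ranked sequence has the following properties.*

(i) $|V_k-V_{k-1}|\le2\mu_k$, *and hence* $V_k\le2E$.

(ii) *If $j\preceq k$, then* $\langle u_k,x_k-x_j\rangle\ge-2\mu_k$ *and* $V_k(x_j)\le V_{k-1}(x_j)+4\mu_k$.

(iii) *If $k-1\preceq k$, then* $\|d_k\|^2\le5\mu_k$.

**Proof** Parts (i) and (ii) follow from (2), (R1) and (R2). Part (ii) with $j=k-1$ gives $\frac35\|d_k\|^2\le2\mu_k+\frac25\sqrt{\mu_k}\,\|d_k\|$, which implies (iii). □

## 4 Main Results

We use the hypotheses and the iteration of Izuchukwu et al. (2024).

**Assumption 4.1**

- (A1) Each $f(x,\cdot)$ is lower semicontinuous, and each $f(\cdot,y)$ is upper semicontinuous.
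- (A2) $f$ is pseudo-monotone on $\mathbb R^n$.
- (A3) $f$ is jointly lower semicontinuous.
- (A4) Each $f(x,\cdot)$ is strongly quasi-convex on $\mathbb R^n$ with modulus $\gamma>0$.
- (A5) For some $\eta>0$ and all $x,y,z$, we have $f(x,z)\le f(x,y)+f(y,z)+\eta(\|x-y\|^2+\|y-z\|^2)$.
- (A6) $12\eta<\gamma$.

**Algorithm 1** Given $\theta$, $\beta>0$ and $x_0,y_0\in\mathbb R^n$, compute for $k\ge0$
$$x_{k+1}\in\arg\min_{x\in K}\Big\{f(y_k,x)+\frac1{2\beta}\|y_k-x\|^2\Big\},\qquad y_{k+1}=x_{k+1}+\theta(x_{k+1}-x_k).$$

Conditions (A2) and (A5) give $f(x,x)=0$. Under Assumption 4.1, problem (1) has exactly one solution $\bar x$ (Iusem and Lara 2022, Proposition 3.1). The subproblems are solvable because lower semicontinuous strongly quasi-convex functions are coercive (Lara 2022, Theorem 1). We omit the stopping test $x_{k+1}=y_k$; by Lemma 4.4 it can hold only at $\bar x$.

Throughout, $a=\beta\gamma\in(0,1]$ and $L=\log(e/a)$. Note that $u_k=y_{k-1}-x_k$ for $k\ge2$.

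### 4.1 Estimates for Ranked Sequences

The first lemma produces the exponent $2/3$. Its last step adapts the trace argument for lower bounds on matrix rank (see Alon 2009).

**Lemma 4.2** *Every ranked sequence in $\mathbb R^n$ satisfies*
$$\sum_{k=1}^T\|d_k\|^2\lesssim\big(n\log(eT)\big)^{2/3}E.$$

**Proof** Adding $E$ to $\mu_1$ only doubles $E$, so we may assume $\mu_1\ge E/2$.

**Step 1: Blocks.** Fix an integer $m\ge1$. Consider the blocks $I=(t-m,t+m]$, for $t=m+1,3m+1,\dots$, that lie in $[1,T]$. At most $2m$ indices are left over, and they contribute $O(mE)$ to the sum.

Let $D=\max_{k\in I}\|d_k\|$. Call $I$ *smooth* if $100m\,\mu(I)<D^2$. A block that is not smooth contributes at most $200m^2\mu(I)$.

In a smooth block, any two displacements differ by at most $\sum_I\|w_k\|\le\sqrt{2m\mu(I)}<D/7$. Lemma 3.3(iii) therefore gives
$$t+m\prec t+m-1\prec\dots\prec t-m.\tag{3}$$
Moreover, $b_t:=x_{t+m}-x_t$ and $x_t-x_{t-m}$ both have norm between $6mD/7$ and $mD$. From now on, $t$ ranges over the midpoints of smooth blocks. We have
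$$\sum_k\|d_k\|^2\lesssim m^2E+\frac1m\sum_t\|b_t\|^2.\tag{4}$$

**Step 2: An interval attached to each block.** Let $p=p(t)$ be the largest index in $[1,t)$ with $p\prec t$, or $p=0$ if there is none. Put $H_t=(p,t]$ and $M_t=\mu(H_t)$. By (3), $p<t-m$. Every $k\in H_t$ satisfies $k\succeq t\succ t+m$. We claim that
$$\|b_t\|^2+\sum_{k\in H_t}|\langle d_k,b_t\rangle|\lesssim M_t.\tag{5}$$

First, $V_k(x_p)\lesssim M_t$ for $p\le k\le t$. If $p=0$, this follows from $M_t\ge E/2$. If $p\ge1$, then $p\prec k$ for all $k\in H_t$. Lemma 3.3(iii) gives
$$V_p(x_p)=\theta\|d_{p+1}-w_{p+1}\|^2\lesssim\mu_{p+1},$$
and Lemma 3.3(ii) gives the bound for the remaining $k$. In particular,
$$\|d_p\|^2\lesssim M_t,\qquad 0<\|b_t\|^2\lesssim\|x_t-x_{t-m}\|^2\lesssim M_t .$$

Now let $z\in\{x_t,x_{t+m}\}$. Then $V_p(z)\lesssim M_t$, so (2) yields $\sum_{H_t}\langle u_k,x_k-z\rangle\lesssim M_t$. Each term is at least $-2\mu_k$, so the sum of their absolute values is also $O(M_t)$. Subtracting the two choices of $z$ gives $\sum_{H_t}|\langle u_k,b_t\rangle|\lesssim M_t$. Since $d_k=\theta d_{k-1}-u_k$,
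$$(1-\theta)\sum_{H_t}|\langle d_k,b_t\rangle|\le\theta|\langle d_p,b_t\rangle|+\sum_{H_t}|\langle u_k,b_t\rangle|\lesssim M_t .$$
This proves (5).

**Step 3: Counting long blocks.** Suppose that $t'<t$ and $H_{t'}\cap H_t\ne\emptyset$. Then $t'\in H_t$, so $t'\succeq t$ and $p(t')\ge p(t)$. Hence $H_t$ contains both $H_{t'}$ and $(t',t'+m]$. The latter intervals are disjoint for distinct $t'$. By (5),
$$\sum_{t'\le t,\ H_{t'}\cap H_t\ne\emptyset}|\langle b_{t'},b_t\rangle|\lesssim M_t.\tag{6}$$

For $\ell>0$, let $J=\{t:\|b_t\|\ge\ell\}$ and define symmetric $n\times n$ matrices
$$A_k=\sum_{t\in J:\ k\in H_t}\frac{b_tb_t^\top}{\|b_t\|^2M_t}.$$
Then $\sum_k\mu_k\operatorname{tr}A_k=|J|$. Intersecting intervals $H_t$ are nested, so (6) gives
$$\sum_k\mu_k\operatorname{tr}(A_k^2)=\sum_{t,t'\in J}\frac{\langle b_t,b_{t'}\rangle^2}{\|b_t\|^2\|b_{t'}\|^2}\,\frac{\mu(H_t\cap H_{t'})}{M_tM_{t'}}\lesssim\frac{|J|}{\ell^2}.$$
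Here we bounded the first fraction by $|\langle b_t,b_{t'}\rangle|/\ell^2$.

Since $(\operatorname{tr}A_k)^2\le n\operatorname{tr}(A_k^2)$, the Cauchy–Schwarz inequality yields $|J|^2\lesssim nE|J|/\ell^2$. Thus the $i$-th largest of the numbers $\|b_t\|^2$ is $O(nE/i)$, and $\sum_t\|b_t\|^2\lesssim nE\log(eT)$. Take $m=\lceil(n\log(eT))^{1/3}\rceil$ in (4). □

The next bound does not depend on $T$. It plays the role of the length bounds for descent curves cited in Section 1.

**Lemma 4.3** *There is an absolute $C_1>1$ such that every ranked sequence in $\mathbb R^n$ satisfies $\sum_{k=1}^T\|d_k\|^2\le C_1^nE$.*

**Proof** Let $\Gamma_n$ be the best constant, so that $\Gamma_0=0$. It suffices to prove $\Gamma_n\lesssim1+\Gamma_{n-1}$.

Fix a small absolute $\varepsilon\le1/4$. Cut $(0,T]$ successively into pieces $(s,t]$, where $t$ is the first index with $\mu((s,t])>\varepsilon V_s$, or $t=T$ if there is none. The sum of $V_s$ over all pieces is at most $(\varepsilon^{-1}+2)E$. The last two indices of a piece contribute $O(V_s+\mu((s,t]))$ by Lemma 3.3(i). It remains to show, for nonempty $I=(s,t-2]$, that
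$$\sum_{k\in I}\|d_k\|^2\lesssim(1+\Gamma_{n-1})V_s.\tag{7}$$

If $V_s=0$, then $V_k=0$ on $I$. Otherwise, rescale so that $V_s=1$. Then $\mu((s,t-1])\le\varepsilon$, and $1/2\le V_k\le3/2$ on $[s,t-1]$. For $k\in I$,
$$(1-\theta)\|d_{k+1}\|^2=-\langle u_{k+1}+\theta w_{k+1},x_{k+1}\rangle-(1-\theta)\langle d_{k+1},x_k\rangle\lesssim\sqrt\varepsilon+\|x_k\|.$$
Consequently $1/2\le V_{k+1}\lesssim\sqrt\varepsilon+\|x_k\|$. For small $\varepsilon$, this gives $\|x_k\|\asymp1$ on $I$.

Let $z=x_j$, where $j$ is the $\preceq$-least index of $I$. We have $\langle u_k,z\rangle\le\mu_k$ on $I$, while $\sum_Iu_k$ telescopes to a bounded vector. Hence $\sum_I|\langle u_k,z\rangle|\lesssim1$. Since $(1-\theta)d_k=-u_k-\theta w_k$, the components of the $d_k$ along $z$ contribute $O(1)$ to (7).

Project $x_{s-1},\dots,x_{t-2}$ onto $z^\perp$. For $i,k\in I$, this changes $\langle u_k,x_i\rangle$ by $O(|\langle u_k,z\rangle|)$, and it increases no norm. The projected sequence is therefore ranked with weights $\mu_k+O(|\langle u_k,z\rangle|)$, and its value of $E$ is $O(1)$. It lies in dimension $n-1$, which proves (7). □

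### 4.2 Convergence Analysis for Inertial Parameter Beyond 1/3

Assumption 4.1 is in force in this subsection, and we translate so that $\bar x=0$. The first lemma applies the segment comparison of Lara (2022, Proposition 7) at a midpoint.

**Lemma 4.4** *Let $x$ minimize $f(y,\cdot)+\|y-\cdot\|^2/(2\beta)$ over $K$, and put $u=y-x$. If $z\in K$ and $f(x,z)\le0$, then*
$$\langle u,x-z\rangle+\frac{\sqrt a}4\|u\|^2\ge\frac a5\|x-z\|^2.$$

**Proof** Let $\rho=\|x-z\|$ and $z'=(x+z)/2$. By (A4), $f(x,z')\le-\gamma\rho^2/8$. By (A5) and (A6),
$$f(y,z')-f(y,x)\le\Delta:=\tfrac\gamma{12}\big(\|u\|^2-\tfrac54\rho^2\big).$$
Compare $x$ with $x+\lambda(z'-x)$, where $0<\lambda\le1$, and apply (A4) to $f(y,\cdot)$. This gives
$$\langle u,x-z\rangle\ge\frac a4\rho^2-\frac{\lambda(1+a)}4\rho^2-\frac{2\beta}\lambda\Delta_+ .$$
If $\Delta\le0$, let $\lambda\to0$. If $\Delta>0$, take $\lambda=\frac23\sqrt a$. The coefficient of $\|u\|^2$ is then $-\sqrt a/4$, and that of $\rho^2$ is $a/4+\sqrt a\,(7-8a)/48\ge a/5$. □

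The relation $f(x,z)\le0$ need not be transitive. The next lemma supplies a substitute.

**Lemma 4.5** *Let $g(x)=f(0,x)-\frac\gamma9\|x\|^2$. If $x,z\in K$ and $g(z)\le g(x)$, then $f(x,z/4)\le0$.*

**Proof** Suppose that $f(x,z/4)>0$. Then $f(z/4,x)\le0$. Since $f(0,\cdot)\ge0$ on $K$, two applications of (A4) give $f(0,z/4)\le f(0,z)-\frac{5\gamma}{32}\|z\|^2$. Using (A5), (A6) and $\|x-z/4\|^2\le\frac54\|x\|^2+\frac5{16}\|z\|^2$, we get
$$f(0,x)\le f(0,z)-\frac\gamma8\|z\|^2+\frac{5\gamma}{48}\|x\|^2.$$
As $5/48<1/9<1/8$, this is compatible with $g(z)\le g(x)$ only if $x=z=0$. But $f(0,0)=0$, a contradiction. □

**Theorem 4.6** *There is an absolute $c>0$ with the following property. Suppose that Assumption 4.1 holds, that $0<a\le1$, and that*
$$0\le\theta-\tfrac13\le c\big(\sqrt a+(nL)^{-2/3}+C_1^{-n}\big).\tag{8}$$
*Then every sequence generated by Algorithm 1 satisfies*
$$\|x_k-\bar x\|\lesssim e^{-cak}\big(\|x_0-\bar x\|+\|x_1-\bar x\|\big).$$

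**Proof** Take $c\le1/45$, so that $\theta\le2/5$. By (A2), $f(x_k,0)\le0$ for $k\ge1$. Lemma 4.4 gives, for $k\ge2$,
$$p_k:=\langle u_k,x_k\rangle+\tfrac{\sqrt a}4\|u_k\|^2\ge\tfrac a5\|x_k\|^2.$$
Put $\varepsilon=3\delta+\sqrt a/3$. Since $\|u_k\|^2\le(1-\theta)\|d_k\|^2+\theta\|w_k\|^2$, identity (2) implies
$$V_k-V_{k-1}\le-2p_k-\tfrac16\|w_k\|^2+\varepsilon\|d_k\|^2.\tag{9}$$

Let $T_0=\lceil C_2/a\rceil$, where $C_2$ is an absolute constant chosen below. We show that, if $c$ is small in terms of $C_2$, then
$$V_{s+T}+a\sum_{k=s+1}^{s+T}\|x_k\|^2\le C_0V_s\qquad(s\ge1,\ 1\le T\le T_0),\tag{10}$$
with $C_0$ absolute and independent of $C_2$.

**Case I:** $\delta\le\sqrt a/18$. Then $\varepsilon\le\sqrt a/2\le2\theta$. The form $W_k=V_k-\varepsilon\langle x_k,d_k\rangle$ is a convex combination of $V_k$ and $(1-\theta)\|x_k\|^2+\theta\|d_k\|^2$. Hence $W_k\asymp V_k$. We have
$$\langle x_k,d_k\rangle-\langle x_{k-1},d_{k-1}\rangle=\|d_k\|^2+\langle x_{k-1},w_k\rangle .$$
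Thus (9) and Young's inequality give
$$W_k-W_{k-1}\le-\tfrac{2a}5\|x_k\|^2+\tfrac{3a}8\|x_{k-1}\|^2.$$
Summation proves (10), because $2/5>3/8$.

**Case II:** $\delta>\sqrt a/18$. Then $\varepsilon\le9\delta$. Also, (8) gives $\delta\Gamma\le4c$, where $\Gamma=\min\{(nL)^{2/3},C_1^n\}$. Let $Q=\sum\|d_k\|^2$, with all sums taken over $(s,s+T]$. By (9),
$$V_{s+T}+\sum\big(2p_k+\tfrac16\|w_k\|^2\big)\le V_s+9\delta Q.\tag{11}$$

Order these indices by the values $g(x_k)$, breaking ties arbitrarily. If $j\preceq k$, then Lemma 4.5 allows us to apply Lemma 4.4 with $z=x_j/4\in K$. This gives $\langle u_k,x_j\rangle\le4p_k$. Hence $x_{s-1},\dots,x_{s+T}$ is ranked with weights
$$\mu_k=4p_k+\tfrac{\sqrt a}4\|u_k\|^2+\|w_k\|^2+3\delta\|d_k\|^2.$$
By (11), $E\lesssim V_s+\delta Q$. Since $\log(eT)\lesssim L$, Lemmas 4.2 and 4.3 yield
$$\delta Q\lesssim\delta\Gamma E\lesssim c\,(V_s+\delta Q).$$
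For small $c$ we obtain $\delta Q\le V_s$, and (11) proves (10).

Finally, (10) gives $\sum_{k=s+1}^{s+T_0}V_k\lesssim V_s/a$, with a constant independent of $C_2$. For large $C_2$, some $k\in(s,s+T_0]$ therefore has $V_k\le V_s/2$. The intermediate energies are at most $C_0V_s$. Repeating the argument from $k$ gives $V_j\lesssim2^{-j/T_0}V_1$ for all $j\ge1$. Decreasing $c$ if necessary completes the proof. □

## 5 Worst-Case Example

We first construct a periodic sequence, and then a bifunction that makes Algorithm 1 follow it.

**Lemma 5.1** *For all sufficiently small $\delta>0$, there are $N\asymp\delta^{-2}$ and an $N$-periodic sequence $\{x_k\}$ in dimension $O(\delta^{-3/2})$ with the following properties. Here $y_k=x_k+\theta d_k$, and $C_3$ is absolute.*

- (P1) $\|x_k\|,\|y_k\|\le1/8$.
- (P2) $\langle u_k,x_k-x_j\rangle\gtrsim\delta^2$ *for* $1\le k<j\le N$.
- (P3) *If $1\le k<j\le N$ and $j-k\ge C_3\log(1/\delta)$, then some $i\in(k,j]$ satisfies* $\langle u_i,x_k-x_i\rangle\gtrsim\delta\sqrt{j-k}\,\|u_i\|$.
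- (P4) *Each of $y_1,\dots,y_N$ lies outside the convex hull of the others and of all the $x_j$.*

**Proof** Let $m=\lceil R\delta^{-1/2}\rceil$, where $R\ge1$ will be absolute. Until $R$ is fixed, implicit constants do not depend on it. The symbol $o(1)$ refers to $\delta\to0$, uniformly in the indices.

**Step 1: Directions.** Take $\alpha_l$ proportional to $l(m+2-l)$ for $0\le l\le m+1$, with sum $\pi/2$. For $l\ge1$,
$$m^{-2}\lesssim\alpha_l\lesssim m^{-1},\qquad|\alpha_l-\alpha_{l-1}|\lesssim m^{-2},\qquad\alpha_{l-1}\le2\alpha_l.$$
Any $t$ consecutive terms among $\alpha_1,\dots,\alpha_{m+1}$ have sum $\gtrsim t^2/m^2$. Put $\varphi_l=\alpha_1+\dots+\alpha_l$.

Let $e_0,e_1,\dots$ be orthonormal, and let $v_{-1}=v_0=e_1$. For $k=(s-1)m+l$, with $s\ge1$ and $1\le l\le m$, define the $l$-th point of arc $s$ and its tangent by
$$v_k=\cos\varphi_l\,e_s+\sin\varphi_l\,e_{s+1},\qquad\tau_k=-\sin\varphi_l\,e_s+\cos\varphi_l\,e_{s+1}.$$
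The chords $\Delta_k=v_k-v_{k-1}$ satisfy $\|\Delta_k\|\lesssim m^{-1}$ and $\|\Delta_k-\Delta_{k-1}\|\lesssim m^{-2}$. At a junction of arcs, the latter holds because both chords are $O(m^{-2})$. Over each arc, $\sum\|\Delta_k\|^2\asymp m^{-1}$.

**Step 2: Radii.** Let $\kappa=c_1m^{-4}$, with $c_1\le1$ a small absolute constant. Put $r_{-1}=r_0=1$, $\xi_k=r_kv_k$, and
$$r_k=(1-\kappa)\big\langle(1+\theta)\xi_{k-1}-\theta\xi_{k-2},v_k\big\rangle.$$
The ratios $\chi_k=r_k/r_{k-1}$ satisfy
$$\chi_k=(1-\kappa)\Big[(1+\theta)\big(1-\tfrac12\|\Delta_k\|^2\big)-\frac\theta{\chi_{k-1}}\big(1-\tfrac12\|\Delta_k+\Delta_{k-1}\|^2\big)\Big].$$
If $|\chi_{k-1}-1|\le1/10$, then $|\chi_k-1|\le\frac12|\chi_{k-1}-1|+O(m^{-2})$. By induction, $\chi_k=1+O(m^{-2})$. Expanding, we find
$$\log\chi_k=\theta\log\chi_{k-1}-\tfrac{1+\theta}2\|\Delta_k\|^2+\theta\big(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2\big)+O(m^{-4}).$$
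Summation gives
$$(1-\theta)\log r_k=\frac{3\delta}2\sum_{j=1}^k\|\Delta_j\|^2+O(km^{-4}+m^{-2}).$$
Fix $R$ so large that the gain per arc, of order $\delta/m\ge R^2m^{-3}$, is at least twice the error $O(m^{-3})$ per arc. The first $s_*$ with $r_{s_*m}\ge25$ then satisfies $s_*\asymp\delta^{-3/2}$, and $r_k\asymp1$ for $k\le s_*m$. Set $N=s_*m+2\asymp m^4\asymp\delta^{-2}$.

Let $\tilde u_k=(1+\theta)\xi_{k-1}-\theta\xi_{k-2}-\xi_k$. At the $l$-th point of arc $s$,
$$\langle\tilde u_k,v_k\rangle=\frac{\kappa r_k}{1-\kappa},\qquad-\langle\tilde u_k,\tau_k\rangle=r_k\big(\alpha_l-\theta\alpha_{l-1}+o(\alpha_l)\big)\gtrsim r_km^{-2}.\tag{12}$$
For $l\le2$, we used that the last two directions before the arc project to $(1+o(1))e_s$ in its plane. The only other component of $\tilde u_k$ is along $e_{s-1}$, and it vanishes for $l\ge3$.

Each later $v_j$ is orthogonal to $e_{s-1}$. Its projection on the plane of the arc is a nonnegative multiple of $\cos\psi\,v_k+\sin\psi\,\tau_k$, for some $\psi\in[\alpha_{l+1},\pi/2]$. For small $c_1$, (12) therefore gives
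$$\langle\tilde u_k,\xi_j\rangle\le0\quad(j>k),\qquad\langle\tilde u_k,\xi_k\rangle\asymp m^{-4}.\tag{13}$$

**Step 3: Closing the orbit.** Define
$$x_k=\xi_k+2^{2-k}e_0\quad(1\le k\le N-2),\qquad x_{N-1}=\tfrac12\xi_{N-2}-12e_0,\qquad x_N=0,$$
and extend periodically. We verify (P2) in four cases.

- For $3\le k\le N-2$, we have $u_k=\tilde u_k+(1-2\theta)2^{2-k}e_0$. Later points have smaller $e_0$-coordinate, so (13) gives $\langle u_k,x_k-x_j\rangle\ge\frac12\langle\tilde u_k,\xi_k\rangle$.
- For $k=2$, we have $u_2=\tilde u_2+\theta e_1+(1+2\theta)e_0$. The three terms contribute at least $0$, $-o(1)$ and $5/6$, respectively.
- For $k=1$, we have $u_1=(12\theta-2)e_0-\xi_1-\frac\theta2\xi_{N-2}$. All $\xi_j$ have nonnegative coordinates, and $\xi_1\perp\xi_{N-2}$. Hence $\langle u_1,x_1-x_j\rangle\ge2-r_1^2\ge1$.
- For $k=N-1$, we have $u_{N-1}=\frac12\xi_{N-2}+12e_0+o(1)$. Hence $\langle u_{N-1},x_{N-1}\rangle\ge625/4-144-o(1)>1$.

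**Step 4: The remaining properties.** For (P3), let $t=\min\{\lfloor(j-k-2)/2\rfloor,\lfloor m/4\rfloor\}$. For large $C_3$, we have $2^{-t}\le m^{-4}$. Suppose that $k$ is the $l$-th point of arc $s$. Take $i=k+t$ if $l+t\le m$, and $i=sm+t$ otherwise. In both cases $k<i\le j-2$.

The number $-\langle\tau_i,v_k\rangle$ equals $\sin(\varphi_{l+t}-\varphi_l)$ in the first case. In the second it equals $\sin\varphi_t\sin\varphi_l$, with $l>3m/4$. Both are $\gtrsim t^2/m^2$. Since $i\ge t$ and $i$ is not among the first two points of its arc, (12) gives $u_i/\|u_i\|=-\tau_i+O(m^{-2})$. As $\tau_i\perp x_i$ and $t$ is large,
$$\frac{\langle u_i,x_k-x_i\rangle}{\|u_i\|}\gtrsim\frac{t^2}{m^2}\gtrsim\delta\sqrt{j-k}.$$
The last inequality uses $j-k\le N\lesssim m^4$.

Finally, append two coordinates $\varepsilon(\cos(2\pi k/N),\sin(2\pi k/N))$ to $x_k$. In these coordinates, the $y_k$ are distinct points of a circle of radius greater than $\varepsilon$. This gives (P4). For small $\varepsilon$, properties (P2) and (P3) persist by continuity. Scaling by an absolute constant gives (P1). The dimension is $s_*+4$. □

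The next construction uses the maximum of affine functions from Afriat (1967). It also uses a concave denominator, as in the fractional examples of Iusem et al. (2024).

**Theorem 5.2** *There are absolute $\delta_0,c_4,C_4>0$ with the following property. Let $\theta=1/3+\delta$, and suppose that*
$$0<\delta\le\delta_0,\qquad n\ge C_4\delta^{-3/2},\qquad0<a=\beta\gamma\le\frac{c_4\delta^2}{\log^2(1/\delta)}.$$
*Then some continuous bifunction on $\mathbb R^n\times\mathbb R^n$ satisfies Assumption 4.1 and gives Algorithm 1, with $K=\mathbb R^n$, a nonconstant periodic orbit. Every subproblem along this orbit has a unique minimizer, and the inequality in (A5) holds with $\eta=0$.*

**Proof** By scaling $f$, we may assume $\beta=1$ and $\gamma=a$. Embed the sequence of Lemma 5.1 in $\mathbb R^n$. Choose $\nu\asymp\delta^2$, with $\nu\le1/2$, so that the products in (P2) are at least $2\nu$. Put $q=\nu/4$ and $\omega=\log(1/q)\asymp\log(1/\delta)$.

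**Step 1: A strongly quasi-convex function.** Let $D(z)=1-\|z\|^2$. The functions
$$\ell_k(z)=\langle u_k,z-x_k\rangle+\nu\big(D(z)+\|z-x_k\|^2\big)$$
are affine. They satisfy $\ell_k(x_j)\le2$ for all $j$, $\ell_k(x_j)\le0$ for $k<j\le N$, and $\ell_k(x_k)=\nu D(x_k)\ge\nu/2$. Hence
$$G_0=\max\{q^{N+1},q\ell_1,\dots,q^N\ell_N\}$$
satisfies $G_0(x_k)=\nu q^kD(x_k)$.

By (P4), there are affine functions $\lambda_k$ with $\lambda_k(y_{k-1})=\Lambda q^{-k}D(y_{k-1})$ that are negative at all the other points $x_j,y_j$. Take $\Lambda\ge1$ so large that $\lambda_k(y_{k-1})\ge G_0(y_{k-1})$ for all $k$. Set $G=\varepsilon\max\{G_0,\lambda_1,\dots,\lambda_N\}$, with $\varepsilon>0$ so small that $G(z)\le(1+\|z\|)/2$ everywhere. The function $G$ is positive and convex.

Let $h(z)$ be the unique zero of the strictly decreasing function
$$t\mapsto\Phi(z,t)=e^{-t}G(z)+\|z\|^2-1-t_+ .$$
Then $h$ is continuous. We have $h(z)\le0$ exactly when $G(z)\le D(z)$, and in that case $h(z)=\log(G(z)/D(z))$. This applies whenever $\|z\|\le1/2$.

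We claim that $h$ is strongly quasi-convex with modulus $1$. First, $e^{-h(z)}G(z)\le1$. This is clear if $h(z)\le0$. Otherwise, it follows from $\|z\|^2\le1+h(z)$ and the bound on $G$. Hence $\Phi(z,\cdot)$ is $2$-Lipschitz on $[h(z),\infty)$. If $z=\lambda z_0+(1-\lambda)z_1$ and $t=\max\{h(z_0),h(z_1)\}$, then
$$\Phi(z,t)\le-\lambda(1-\lambda)\|z_0-z_1\|^2.$$
Therefore $t-h(z)\ge\frac12\lambda(1-\lambda)\|z_0-z_1\|^2$, as claimed.

For $1\le k\le N$, the construction gives
$$\sigma_k:=h(x_k)=\log(\varepsilon\nu)-k\omega,\qquad\sigma_k':=h(y_{k-1})=\log(\varepsilon\Lambda)+k\omega.$$
Since $G\ge\varepsilon q^i\ell_i$, we also have
$$e^{h(z)-\sigma_i}\ge1+\frac{\langle u_i,z-x_i\rangle}{\nu D(z)}\qquad\text{whenever }h(z)\le0.\tag{14}$$

**Step 2: The bifunction.** Put
$$\psi_k(t)=at+2(t-\sigma_k)_++2(t-\sigma_k')_+,\qquad f(x,z)=\max_{1\le k\le N}\big\{\psi_k(h(z))-\psi_k(h(x))\big\}.$$
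This bifunction is continuous and satisfies $f(x,z)\le f(x,y)+f(y,z)$. It has the sign of $h(z)-h(x)$, so it is pseudo-monotone. Each $\psi_k$ has slope at least $a$, so $f(x,\cdot)$ is strongly quasi-convex with modulus $a$. Thus Assumption 4.1 holds with any $\eta\in(0,a/12)$.

The intervals $[\sigma_k,\sigma_k']$ have a common midpoint. Consequently,
$$\psi_j(\sigma_k')-\psi_j(\sigma_k)=(a+2)(\sigma_k'-\sigma_k)\qquad\text{for every }j.$$
In particular, index $k$ attains the maximum defining $f(y_{k-1},x_k)$. To show that $x_k$ is the unique proximal point of $y_{k-1}$, it is therefore enough to prove, for $z\ne x_k$,
$$\psi_k(h(z))-\psi_k(\sigma_k)+P+\tfrac12\rho^2>0,\qquad P=\langle u_k,x_k-z\rangle,\quad\rho=\|z-x_k\|.\tag{15}$$

**Case I:** $h(z)\ge\sigma_k$. We may assume $P+\rho^2/2\le0$. Then $\|z-y_{k-1}\|\le\|u_k\|\le1/4$, so $\|z\|\le1/2$ and $-1\le P<0$. By (14),
$$h(z)-\sigma_k\ge\log(1+|P|)\ge|P|/2.$$
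Since $\psi_k$ has slope at least $2$ above $\sigma_k$, inequality (15) follows.

**Case II:** $s:=\sigma_k-h(z)>0$. Here (15) reads $P+\rho^2/2>as$. By (14), $P\ge\nu D(z)(1-e^{-s})>0$. Either $\rho\ge1/4$ or $D(z)\ge1/2$, so
$$P+\tfrac12\rho^2\gtrsim\delta^2\min\{s,1\}.\tag{16}$$

Since $h(z)\ge\log(\varepsilon q^{N+1})$, the index $j=k+\lfloor s/\omega\rfloor$ is at most $N$. If $j-k<C_3\log(1/\delta)$, then $s\lesssim\omega^2$, and we use (16). Otherwise, take $i\in(k,j]$ from (P3). We have $h(z)\le\sigma_i$, so (14) gives $\langle u_i,z-x_i\rangle\le0$. Hence
$$\rho\|u_i\|\ge\langle u_i,x_k-z\rangle\ge\langle u_i,x_k-x_i\rangle.$$
As $u_i\ne0$ by (P4), we get $\rho^2\gtrsim\delta^2(j-k)\gtrsim\delta^2s/\omega$.

In both situations, $P+\rho^2/2\gtrsim\delta^2s/\omega^2$. This proves (15) for small $c_4$.

Starting from $(x_0,y_0)=(x_N,y_N)$, the algorithm thus follows the periodic sequence. By (P4), the stopping test $x_{k+1}=y_k$ is never met. □

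**Theorem 5.3** *For all $n\ge1$ and $0<a\le1$, the threshold of Algorithm 1 under Assumption 4.1 satisfies*
$$\sqrt a+(nL)^{-2/3}+C_1^{-n}\ \lesssim\ \Theta_n(a)-\tfrac13\ \lesssim\ L\sqrt a+n^{-2/3}.$$

**Proof** Theorem 4.6 gives the lower bound. For the upper bound, put $\delta=C(L\sqrt a+n^{-2/3})$, with $C\ge1$ large and absolute. Since $\delta\ge a$, we have $\log(1/\delta)\le L$. If $\delta\le\delta_0$, Theorem 5.2 applies and gives $\Theta_n(a)\le1/3+\delta$. Otherwise, $\Theta_n(a)-1/3\le1\le\delta/\delta_0$. □

**Remark 5.4**

(a) For every fixed $p\ge4/3$, Theorem 5.3 gives $\Theta_n(n^{-p})=\frac13+n^{-2/3+o(1)}$ as $n\to\infty$. The exponent $2/3$ is therefore exact in this regime.

(b) The threshold $\Theta_n^*=\inf_{0<a\le1}\Theta_n(a)$, which serves all steps $\beta\le1/\gamma$ at once, satisfies
$$C_1^{-n}\lesssim\Theta_n^*-\tfrac13\lesssim n^{-2/3}.$$
It exceeds $1/3$ in every finite dimension and tends to $1/3$. We have not determined its exact order. Removing the logarithm from Lemma 4.2 would show that the upper bound is sharp.

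(c) Our results concern $\beta\le1/\gamma$. They do not decide whether every $\theta<1$ is admissible when $1/(\gamma-8\eta)<\beta<1/(4\eta)$.

## 6 Conclusion

Under Assumption 4.1 and for $\beta\le1/\gamma$, the inertial parameter can exceed $1/3$ by $\sqrt{\beta\gamma}+n^{-2/3}$, up to a factor logarithmic in $1/(\beta\gamma)$. The first term comes from strong quasi-convexity and the second from finite dimension. Convergence is linear throughout the range (8), without an error-bound hypothesis. The matching periodic orbits already occur for continuous bifunctions satisfying the triangle inequality. Whether the logarithmic factors are necessary remains open.
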